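# Matched walks impose an inverse square-root lower bound on fluctuations of entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chotibut, Gudowska-Nowak and Nowak traced the square-root law $\phi_*(g)=1-\sqrt{1-g^2}$ for the mean entropy production rate per node of Ornstein–Uhlenbeck networks to a matched-walk moment condition. We find sharp limits on what this condition implies for fluctuations. Consider stable networks with isotropic noise and vanishing mean self-coupling that satisfy it. In the large-network limit, the Fano factor of entropy production is at least $3/\sqrt{1-g^2}-1$ for $0<g<1$, and it diverges for $g\ge1$. The thermodynamic uncertainty relation gives only 2. For the same networks and every $g>0$, we obtain the optimal bound on the Rényi divergence rates of order between 0 and 1 of forward against reversed trajectories. Directed chains attain both bounds. Forests with identical endpoint-matched and closed walk counts realize every value that the bounds allow, so universality does not extend to these fluctuation measures. Finally, for $g<1$ the moment condition alone permits any mean rate in $[0,\infty]$, whereas a bounded Fano factor forces the square-root law.

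***Introduction.***—A network with nonreciprocal interactions produces entropy in its steady state. For Ornstein–Uhlenbeck (OU) dynamics, the mean entropy production rate (EPR) has been computed for chains [1] and Ginibre matrices [2], and split into oscillatory and nonnormal parts [3]. Chotibut, Gudowska-Nowak and Nowak [4] expressed it through the walk quantities $K_{m,\ell}=\operatorname{Tr}[W^m(W^{\mathsf T})^\ell]$ and $L_s=\operatorname{Tr}W^s$ of the interaction matrix $W$. Under their matched-walk moment condition, the truncated walk series per node tends to $\phi_*(g)$ when first the network size and then the cutoff grow. This raises the question of how much of the distribution of entropy production the condition controls.

Two kinds of results are available for that distribution. The first holds for all networks. The thermodynamic uncertainty relation bounds the Fano factor (variance over mean) below by 2 [5,6], a parabola bounds the cumulant generating function [6,7], and the excess over 2 is the Fano factor of an entropic time [8]. The second kind is exact for a given linear system. The generating function is a frequency integral, or the trace of a Riccati solution [9–11], and it is explicit in the eigenvalues when $W$ is normal [12]. Neither kind identifies the extremes of a class containing both recurrent and nilpotent networks.

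In this Letter we prove *four main results* for stable matched-walk ensembles with vanishing mean self-coupling, in the large-network limit. First, the Fano factor is at least
$$F_*(g)=\frac{3}{\sqrt{1-g^2}}-1$$
for $g<1$, and it diverges for $g\ge1$. Whenever it stays bounded, the untruncated EPR obeys the square-root law (Theorem 1).

Second, we bound the generating function on the interval that governs negative fluctuations of entropy production near zero. This bound stays finite beyond $g=1$ (Theorem 2).

Third, both bounds are optimal, and there are no nontrivial opposite bounds. Layered forests with identical $K_{m,\ell}$ and $L_s$ fill the allowed ranges (Theorem 3).

Finally, without a bound on fluctuations, the two limits in Ref. [4] cannot be exchanged. The true EPR per node can converge to any value, including zero (Theorem 4).

For $g<1$, our two bounding functions are what the formula of Budhiraja, Chen and Xu [12] gives for a long directed ring. What is new is that the ring is extremal in the whole class, with no assumption on normality, independence or operator norm.

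***Setup and frequency representation.***—For real $W\in\mathbb R^{N\times N}$ and standard Brownian motion $\xi$, consider the stationary solution of
$$dx=-Bx\,dt+\sqrt2\,d\xi,\qquad B=I-W.\tag{1}$$
We call $W$ *stable* if its eigenvalues have real part less than 1. Let $\Sigma_t$ be the log-likelihood ratio of the forward and reversed path laws on $[0,t]$. With brackets denoting the average over paths, set
$$\Phi=\lim_{t\to\infty}\frac{\langle\Sigma_t\rangle}{t},\qquad V=\lim_{t\to\infty}\frac{\operatorname{Var}\Sigma_t}{t},\qquad \Psi(\lambda)=-\lim_{t\to\infty}\frac{\ln\langle e^{-\lambda\Sigma_t}\rangle}{t}.\tag{2}$$
For $0<\lambda<1$, the ratio $\Psi(\lambda)/\lambda\ge0$ is the Rényi divergence rate of order $1-\lambda$ between the two laws.

For real $\omega$, define
$$z=1+i\omega,\quad G=(z-W)^{-1},\quad T=(\bar z-W)G=I-2i\omega G,\quad X=T^*T-I.\tag{3}$$
The standard Gaussian formulas, derived for completeness in Appendix A, read
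$$\Psi(\lambda)=\int\frac{d\omega}{4\pi}\ln\det(I+\lambda X),\qquad \Phi=\int\frac{d\omega}{4\pi}\operatorname{Tr}X,\qquad V=\int\frac{d\omega}{4\pi}\operatorname{Tr}X^2.\tag{4}$$

For random $W$, write $\tau=N^{-1}\mathbb E\operatorname{Tr}$ and $\|A\|_p=(\tau|A|^p)^{1/p}$, where $|A|=(A^*A)^{1/2}$. These quantities obey Hölder's inequality. A *matched-walk ensemble* of strength $g>0$ is a sequence of almost surely stable matrices, with $N\to\infty$, such that
$$\tau[W^m(W^{\mathsf T})^\ell]\to\delta_{m\ell}\,g^{2m}\qquad\text{for all fixed }m,\ell\ge0.\tag{5}$$
This is the condition of Ref. [4] together with $\tau W\to0$, which is automatic without self-loops. Deterministic sequences are allowed. If an ensemble is conditioned on stability, (5) refers to the conditioned law.

Let $\oint$ denote the average over the circle $w=ge^{i\theta}$. Then (5) says that
$$\tau[p(W)^*q(W)]\to\oint\overline{p(w)}\,q(w)\qquad\text{for all polynomials }p,q.\tag{6}$$
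We study $\phi_N=\mathbb E\Phi/N$, $v_N=\mathbb EV/N$ and $\psi_N=\mathbb E\Psi/N$. The Fano factor is $F_N=v_N/\phi_N$, with $F_N=\infty$ if $v_N=\infty$. For $g<1$ we put $r=\sqrt{1-g^2}$.

***Main result 1.***—The variance involves traces such as $\operatorname{Tr}(W^{\mathsf T}W)^2$, which (5) does not fix. It nevertheless has a universal lower bound.

**Theorem 1** (Inverse square-root bound). *Every matched-walk ensemble has the following properties.*

1. *If $g<1$, then $\liminf F_N\ge F_*(g)$.*
2. *If $g<1$ and $F_N$ is bounded, then $\phi_N\to\phi_*(g)$.*
3. *If $g<1$ and $F_N\to F_*(g)$, then $\|W-gO\|_2\to0$ for some orthogonal matrices $O=O(W)$.*
4. *If $g\ge1$, then $F_N\to\infty$.*

The bound rests on an exact decomposition. Put
$$d=|z|^2-g^2,\qquad U=WG=zG-I,\qquad \Delta=W^{\mathsf T}W-g^2I.$$
Expanding $|z|^2G^*G=(I+U)^*(I+U)$ gives the matrix Poisson-kernel identity $d\,G^*G=I+U+U^*+G^*\Delta G$. Hence, where $d>0$,
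$$X=Y+\frac{4\omega^2}{d}\,G^*\Delta G,\qquad Y=\mu I+cU+\bar cU^*,\tag{7}$$
with
$$\mu=\frac{4\omega^2g^2}{d|z|^2},\qquad c=\frac{4\omega^2}{d}-\frac{2i\omega}{z}.$$
When $v_N$ is bounded, matched walks make the two parts of $X$ asymptotically orthogonal. The first part gives $F_*$. The second leaves the mean unchanged and adds a square to the variance.

The main difficulty is that (6) concerns polynomials, while the series for $G$ need not converge uniformly in $N$, or at all. Appendix B shows that bounded variance supplies the missing control.

The divergence at $g=1$ requires no eigenvalue near instability. It occurs also in acyclic ensembles, where every eigenvalue of $W$ is zero.

***Main result 2.***—The ring is also extremal for large deviations.

**Theorem 2** (Generating-function bound). *For every matched-walk ensemble, every $g>0$ and every $0<\lambda<1$,*
$$\limsup\psi_N(\lambda)\le\psi_*(\lambda):=\frac12\oint\sqrt{(1-g\cos\theta)^2+4\lambda(1-\lambda)g^2\sin^2\theta}\;-\;\frac12.\tag{8}$$

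The proof in Appendix C bounds a determinant by walk quantities, following the idea of Szegő's extremal problem [13] and its operator form [14].

For $g<1$, strict concavity of the square root gives $\psi_*(\lambda)<\lambda(1-\lambda)\phi_*(g)$. Thus (8) improves the parabolic bound [6,7] evaluated on the square-root law. At $\lambda=1/2$, $\Psi$ is the Chernoff exponent, the decay rate of the probability that $\Sigma_t\le0$. As $g\to1$, its ensemble mean per node is at most $2/\pi-1/2\approx0.137$, against $1/4$ from the parabola. For $g>1$ the bound stays finite, although the EPR per node of deep feedforward networks diverges [4].

***Main result 3.***—A *layered forest* has $L$ layers of $n$ nodes. Each node outside the first layer receives exactly one edge, of weight $g$, from the preceding layer. A node has at most one ancestor at each distance, so every such forest has
$$K_{m,\ell}=\delta_{m\ell}\,n(L-m)_+\,g^{2m},\qquad L_s=0.\tag{9}$$
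All these forests have exactly the same EPR, because $\operatorname{Tr}X$ involves only $\operatorname{Tr}G$ and $\operatorname{Tr}G^*G$. They satisfy (5) as $L\to\infty$.

To choose a random forest, fix nonnegative integers $k_1,\dots,k_n$ with sum $n$. Independently in each layer but the last, assign these out-degrees in uniformly random order. Then match the outgoing edges uniformly to the nodes of the next layer. This is an exchangeable genealogy of Cannings type [15].

**Theorem 3** (Sharpness and range).

1. *Let $0<g<1$ and $n,L\to\infty$. Suppose that the $k_i$ are uniformly bounded and $n^{-1}\sum_i(k_i-1)^2\to\sigma^2$. Then the random forests satisfy $\phi_N\to\phi_*(g)$ and*
$$F_N\to F_*(g)+\sigma^2\,\frac{g^2(1+r)}{4r^3}.\tag{10}$$
2. *For $0<g<1$, the possible limits of $F_N$ over matched-walk ensembles are exactly $[F_*(g),\infty]$. For $g>0$ and $0<\lambda<1$, the possible limits of $\psi_N(\lambda)$ are exactly $[0,\psi_*(\lambda)]$. Layered forests realize all these values, and parallel chains attain $F_*$ and $\psi_*$.*
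3. *Let $0<g<1$, $W_{ii}=0$, and $W_{ij}=gZ_{ij}/\sqrt N$ for $i\ne j$, where $(Z_{ij})$ is an infinite array of independent standard Gaussians. Then $V/\Phi$ converges almost surely to the right side of (10) with $\sigma^2=1$.*

Appendix D gives the proof. Chains and dense Gaussian networks share the square-root law, but their Fano factors diverge with different exponents: $(1-g^2)^{-1/2}$ and $(1-g^2)^{-3/2}$, respectively.

***Main result 4.***—The bound on $F_N$ in part 2 of Theorem 1 cannot be dropped.

**Theorem 4** (Arbitrary mean under matched walks). *For every $0<g<1$ and $\varphi\in[0,\infty]$, there is a deterministic acyclic matched-walk ensemble with $\phi_N\to\varphi$.*

The networks, constructed in Appendix E, consist of many source nodes feeding a comparatively small acyclic core. Short walks are matched, while long walks cancel or amplify their contribution. This is consistent with Theorem 4 of Ref. [4], which concerns the truncated series. By our Theorem 1, any such example with $\varphi\neq\phi_*(g)$ has $F_N\to\infty$.

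***Discussion and outlook.***—For $g<1$, matched walks fix the mean entropy production whenever the Fano factor is bounded. For the variance and the Rényi rates they give sharp one-sided bounds. In forests, the excess variance measures the spread of out-degrees, which the quantities $K_{m,\ell}$ and $L_s$ do not detect.

Our results concern the entropy production of linear dynamics, with the long-time limit taken first. We have not determined whether the ring also minimizes each higher cumulant. It would also be of interest to find the extremal networks when closed walks survive, as in the elliptic ensemble.

## End Matter

***Appendix A: Frequency formulas.***—We follow the Riccati approach of Refs. [10,11]. Let $s=1-2\lambda$ and $B_a=(B-B^{\mathsf T})/2$. Define
$$M=(1-\lambda)|z-W|^2+\lambda|\bar z-W|^2=B^{\mathsf T}B+\omega^2-2is\omega B_a,\tag{A1}$$
so that $I+\lambda X=G^*MG$.

For $\lambda$ in a neighborhood of $[0,1]$, $M$ is positive definite for all real $\omega$. Spectral factorization [16] then gives $M=|D+i\omega|^2$, where $D$ is real, depends continuously on $\lambda$, and has spectrum in the open right half-plane. Thus $D^{\mathsf T}D=B^{\mathsf T}B$, and $P=D-sB$ is symmetric.

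Let $\pi$ be the stationary density of (1) and $S$ its covariance. Take as reference the driftless motion with Lebesgue initial measure, which is invariant under reversal. By Girsanov's formula, the path density is
$$\pi(x_0)\exp\Big(\tfrac t2\operatorname{Tr}B-\tfrac14[x^{\mathsf T}Bx]_0^t-\tfrac12\!\int B_ax\cdot dx-\tfrac14\!\int|Bx|^2du\Big).$$
Reversal exchanges the endpoints and changes the sign of the stochastic integral. With $p_t^D$ the transition density for the drift $-Dx$, it follows that
$$\langle e^{-\lambda\Sigma_t}\rangle=e^{-t\operatorname{Tr}(D-B)/2}\iint\pi(x)^{1-\lambda}e^{-x^{\mathsf T}Px/4}\,p^D_t(x,y)\,\pi(y)^\lambda e^{y^{\mathsf T}Py/4}\,dx\,dy.$$
Let $S_D$ be the stationary covariance for $D$. The Gaussian integral has a finite positive limit provided that
$$(1-\lambda)S^{-1}+P/2\succ0,\qquad S_D^{-1}+\lambda S^{-1}-P/2\succ0.$$
Both inequalities hold near $\lambda=0$, where $P=0$. For $0<\lambda<1$, use
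$$D^{\mathsf T}P+PD=P^2+(1-s^2)B^{\mathsf T}B.$$
This gives $P\succ0$ and $DP^{-1}+P^{-1}D^{\mathsf T}\succeq I$. Hence $P^{-1}\succeq S_D/2$, and both inequalities hold again. Therefore $\Psi=\operatorname{Tr}(D-B)/2$.

For $\operatorname{Re}\zeta\ge0$ we have
$$\int\ln|1+\zeta^2/\omega^2|\,d\omega=2\pi\operatorname{Re}\zeta.\tag{A2}$$
Applying this to the eigenvalues of $D$ and $B$ gives the first formula in (4), and also
$$\Psi(\lambda)=\int\frac{d\omega}{4\pi}\ln\det(M/\omega^2)-\frac12\operatorname{Tr}B.\tag{A3}$$

Finally, $\Sigma_t$ is a constant plus a quadratic form in Gaussian variables. Convergence for real $\lambda$ near 0 bounds the eigenvalues of that form, and bounds the sum of their squares by $O(t)$. The functions $t^{-1}\ln\langle e^{-\lambda\Sigma_t}\rangle$ are therefore uniformly bounded and analytic on a complex disc. By Vitali's theorem their derivatives converge, which gives the other two formulas in (4).

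***Appendix B: Proof of Theorem 1.***—Put $m_k(\omega)=\tau X^k$ for $k=1,2$. Both functions are even. Constants $C$ are independent of $N$, and bounds are understood for large $N$.

**Lemma 1.** $0\le m_1\le\min\{1,\,4\|B\|_2/|\omega|\}\sqrt{m_2}$.

*Proof.* The entrywise conjugate of $T$ is $T^{-1}$. Its singular values $t_1\ge\dots\ge t_N$ are therefore invariant under inversion, and
$$\operatorname{Tr}X=\sum_{t_j>1}(t_j-t_j^{-1})^2\ge0.$$
The bound $m_1\le\sqrt{m_2}$ is Cauchy–Schwarz.

For $t_j>1$, put $\epsilon_j=(t_j-1)/(t_j+1)$. On a $j$-dimensional space of vectors $y$, the lengths $\alpha=|(B-i\omega)y|$ and $\beta=|(B+i\omega)y|$ satisfy $\alpha\ge t_j\beta$. On that space,
$$2|By|\ge\alpha-\beta\ge\epsilon_j(\alpha+\beta)\ge2\epsilon_j|\omega||y|.$$
The min–max principle gives $\sum\epsilon_j^2\le\|B\|_F^2/\omega^2$. Since $(t_j-t_j^{-1})^2\le4\epsilon_j(t_j^2-1)$, Cauchy–Schwarz completes the proof. ∎

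By (5), $\|B\|_2$ is bounded. So for every measurable set $E$ of frequencies,
$$\int_Em_1\,d\omega\le C\sqrt{v_N}\Big(\int_E\frac{d\omega}{1+\omega^2}\Big)^{1/2}.\tag{B1}$$
In particular $\phi_N\le C\sqrt{v_N}$, and **bounded $F_N$ implies bounded $v_N$**. Also, $\|T\|_4^2=\|I+X\|_2$ and $2i\omega G=I-T$ give
$$2|\omega|\,\|G\|_4\le2+m_2^{1/4}.\tag{B2}$$
We will use the finite expansion
$$G=G_n+R_n,\qquad G_n=\sum_{k<n}z^{-k-1}W^k,\qquad R_n=z^{-n}GW^n.\tag{B3}$$

**Lemma 2.** *If $v_N$ is bounded, then $\|W^k\|_3$ is bounded for each fixed $k\ge1$.*

*Proof.* We use a splitting of Marcinkiewicz type. Fix $n=17k$, and allow constants to depend on $k$. Given $\rho\ge1$, choose
$$\omega_j\in[2j\rho,(2j+1)\rho],\qquad j=1,\dots,n,$$
with $m_2(\omega_j)\le4\pi v_N$. By (B2), $\|z_jG(\omega_j)\|_4\le C$. By (B3),
$$\sum_{\ell<n}(\rho/z_j)^\ell\,(W/\rho)^\ell=z_jG(\omega_j)-z_j^{-n}\,z_jG(\omega_j)W^n.$$
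The last term has $\|\cdot\|_{4/3}\le C\rho^{-n}$, by Hölder's inequality and (5).

The nodes $\rho/z_j$ lie in the unit disc and are separated by at least $(2n+2)^{-2}$. Inverting this Vandermonde system therefore gives
$$W^k=A+A',\qquad \|A\|_4\le C\rho^k,\qquad\|A'\|_{4/3}\le C\rho^{-16k}.$$
For $y\ge1$, take $\rho=y^{1/(8k)}$. By the Weyl and Markov inequalities, the expected fraction of singular values of $W^k$ above $2y$ is at most
$$(\|A\|_4/y)^4+(\|A'\|_{4/3}/y)^{4/3}\le C(y^{-7/2}+y^{-4}).$$
This tail has a bounded third moment. ∎

Let $X_*$ be the scalar obtained from $X$ by replacing $W$ with $w=ge^{i\theta}$. On the circle $\Delta=0$, so (7) gives, for $d>0$,
$$\oint X_*=\mu,\qquad\oint X_*^2=\mu^2+2|c|^2g^2/d.\tag{B4}$$

**Lemma 3.** *Suppose that $v_N$ is bounded. Let $J\subset(0,\infty)$ be a compact interval on which $d>0$. Then $\int_Jm_1\to\int_J\mu$, and*
$$\int_Jm_2=\int_J\oint X_*^2+\int_J\frac{16\omega^4}{d^2}\|G^*\Delta G\|_2^2+o(1).\tag{B5}$$

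*Proof.* Write $\|A\|_{p,J}^p=\int_J\|A\|_p^p\,d\omega$ and $\eta=\max_Jg/|z|<1$. By (B2), $\|G\|_{4,J}\le C$. Hölder's inequality and (6) give, with $C$ independent of $n$,
$$\limsup_N\|R_n\|_{4/3,J}\le C\eta^n,\qquad\limsup_N\|R_n\|_{2,J}\le C.$$
The second bound uses $R_n=G-G_n$. By interpolation, $\limsup_N\|R_n\|_{3/2,J}\to0$ as $n\to\infty$.

By Lemma 2, $\|R_n\|_{3,J}$ is bounded in $N$ for each fixed $n$. For $n'>n$,
$$\|R_n\|_{2,J}^2\le\|R_n\|_{3,J}\|R_{n'}\|_{3/2,J}+\|R_n\|_{2,J}\|G_{n'}-G_n\|_{2,J}.$$
Let $N\to\infty$ and then $n'\to\infty$. The first term vanishes, and (6) bounds the second:
$$\limsup_N\|R_n\|_{2,J}^2\le C\eta^n.\tag{B6}$$

We claim that $\tau G$, $\tau G^2$, $\tau G^*G$ and $\tau G^*G^2$ converge to their circle averages, after integration over $J$ against any continuous weight. For the first three this follows from (B6) and (6).

For the fourth, replace the factors of $G^*GG$ from right to left by $G_n$, $G_{n'}$ and $G_{n''}^*$. Up to the bound on the weight, the three errors are at most
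$$\|G\|_{4,J}^2\|R_n\|_{2,J},\qquad\|G\|_{4,J}^2\|z^{-n'}W^{n'}G_n\|_{2,J},\qquad\|R_{n''}\|_{2,J}\|G_{n'}G_n\|_{2,J}.$$
They vanish when $N,n'',n',n$ tend to infinity in that order. Equation (6) applies to the remaining polynomial trace, which proves the claim.

Each of $\tau X$, $\tau XY$ and $\tau Y^2$ is a linear combination of 1, these four traces and their conjugates. On the circle, $X$ and $Y$ both equal $X_*$. The lemma now follows from (7) and
$$\tau X^2=2\tau XY-\tau Y^2+\|X-Y\|_2^2.\qquad∎$$

*The circle integrals.* Let $g<1$, so that $d=\omega^2+r^2$. Then
$$\int\frac{d\omega}{4\pi}\,\mu=\frac1\pi\int\Big(\frac1{1+\omega^2}-\frac{r^2}{d}\Big)d\omega=1-r=\phi_*.$$
With $a=1-g\cos\theta$ and $b=g\sin\theta$, we have $X_*=4\omega b/[a^2+(\omega-b)^2]$. Therefore
$$\int\frac{d\omega}{4\pi}X_*^2=\frac{2b^2}{a}+\frac{2b^4}{a^3}.$$
From $\oint a^{-1}=1/r$ and $b^2=2a-a^2-r^2$ we get $\oint b^2/a=1-r$. Integration by parts, using $a'=b$ and $b'=1-a$, gives
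$$\oint\frac{b^2}{a^2}=\frac1r-1,\qquad\oint\frac{b^4}{a^3}=\frac32\oint\Big(\frac{b^2}{a^2}-\frac{b^2}{a}\Big)=\frac{3(1-r)^2}{2r}.$$
Consequently
$$v_*:=\int\frac{d\omega}{4\pi}\oint X_*^2=(1-r)\Big(\frac3r-1\Big)=\phi_*F_*.\tag{B7}$$

*Parts 1 and 2.* Consider any subsequence on which $F_N$, and hence $v_N$, is bounded. Apply Lemma 3 with $J=[\epsilon,1/\epsilon]$. By (B1), frequencies outside $J\cup(-J)$ contribute $O(\sqrt\epsilon)$ to $\phi_N$. Letting $\epsilon\to0$ gives $\phi_N\to\phi_*$ and $\liminf v_N\ge v_*$. This proves both parts.

*Part 3.* Here $v_N\to v_*$. Applying (B5) on intervals that exhaust $(0,\infty)$ shows that $\|G^*\Delta G\|_{2,J}\to0$ for each fixed $J$. Hölder's inequality gives
$$\|\Delta\|_{2/3}\le\|z-W\|_2^2\,\|G^*\Delta G\|_2,$$
so $\|\Delta\|_{2/3}\to0$. The negative part of $\Delta$ is bounded by $g^2$, so its normalized trace tends to zero. Since $\tau\Delta\to0$, we get $\tau|\Delta|\to0$. The polar decomposition $W=O|W|$ then gives
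$$\|W-gO\|_2^2=\tau(|W|-g)^2\le\tau|\Delta|\to0.$$

*Part 4.* Let $g\ge1$, and suppose that $F_N$ is bounded on a subsequence. Where $d>0$,
$$\operatorname{Re}c=\frac{4\omega^2}{d}-\frac{2\omega^2}{|z|^2}\ge\frac{2\omega^2}{d}.$$
By (B4) and (B5), $\int_J\omega^4d^{-3}\,d\omega$ is then bounded uniformly over compact intervals $J\subset(\sqrt{g^2-1},\infty)$. But this integral diverges at the left endpoint, both for $g=1$ and for $g>1$. This contradiction completes the proof. ∎

***Appendix C: Proof of Theorem 2.***—Fix $\omega\ne0$, and let $M_*$ be the scalar version of (A1) on $|w|=g$. It is a strictly positive trigonometric polynomial of degree one. Hence
$$M_*=\gamma|1-\beta w|^2,\qquad|\beta|g<1,\qquad\ln\gamma=\oint\ln M_*.$$
Put $f(w)=\sum_{k<n}(\beta w)^k$. Its zeros lie on $|w|=1/|\beta|>g$, and
$$\oint M_*|f|^2=\gamma(1+|\beta g|^{2n}).$$

Let $\nu_N$ be the expected empirical eigenvalue distribution of $W$. For $u\in[1-\delta,1]$, apply the arithmetic–geometric mean inequality to the eigenvalues of $f(uW)^*Mf(uW)$. Averaging over $u$ and using Jensen's inequality gives
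$$\tau\ln M+2\int h\,d\nu_N\le\frac1\delta\int_{1-\delta}^1\ln\tau[f(uW)^*Mf(uW)]\,du,\tag{C1}$$
where $h(w)=\delta^{-1}\int_{1-\delta}^1\ln|f(uw)|\,du$. The average removes the logarithmic singularities, so $h$ is continuous on $\mathbb C$ with logarithmic growth. It is harmonic on a neighborhood of the disc $|w|\le g$, and $h(0)=0$.

Schur's inequality gives $\int|w|^{2k}d\nu_N\le\|W^k\|_2^2\to g^{2k}$ for every $k$. Thus $\nu_N$ is tight, all powers are uniformly integrable, and every limit point $\nu$ is supported in $|w|\le g$. By (5), $\int w^kd\nu=0$ for $k\ge1$. Hence $\int h\,d\nu_N\to h(0)=0$.

The trace on the right of (C1) equals
$$(1-\lambda)\|(z-W)f(uW)\|_2^2+\lambda\|(\bar z-W)f(uW)\|_2^2.$$
By (6), it converges uniformly in $u$ to $\oint M_*|f(uw)|^2$. Let $N\to\infty$, then $\delta\to0$, then $n\to\infty$. We obtain
$$\limsup_N\tau\ln M\le\oint\ln M_*.$$

Jensen's inequality also gives the integrable majorant
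$$\tau\ln(M/\omega^2)\le\ln(1+\|B\|_2^2/\omega^2)\le\ln(1+C/\omega^2).\tag{C2}$$
The reverse Fatou lemma and (A3) now yield
$$\limsup\psi_N\le\int\frac{d\omega}{4\pi}\oint\ln(M_*/\omega^2)-\frac12.$$
With $a=1-g\cos\theta$ and $b=g\sin\theta$,
$$M_*=(\omega-sb)^2+a^2+4\lambda(1-\lambda)b^2.$$
Pair $\theta$ with $-\theta$ and apply (A2) with $\zeta=\sqrt{a^2+4\lambda(1-\lambda)b^2}+isb$. The result is (8). ∎

***Appendix D: Proof of Theorem 3.***—*Part 1.* Let $\kappa_i$ be the out-degree of node $i$, and put $\sigma_n^2=n^{-1}\sum_i(k_i-1)^2$. Each row of $W$ has at most one nonzero entry, so $\Delta=g^2\operatorname{diag}(\kappa_i-1)$. With $\Gamma=GG^*$,
$$\operatorname{Tr}(G^*\Delta G)^2=g^4\sum_{i,j}(\kappa_i-1)(\kappa_j-1)|\Gamma_{ij}|^2.\tag{D1}$$

The entry $\Gamma_{ij}$ is a sum over common ancestors of $i$ and $j$, where a node counts as its own ancestor. Put $q=g/|z|\le g$. For $i$ in layer $\ell$,
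$$\Gamma_{ii}=(1-q^{2\ell})/d,\qquad|\Gamma_{ij}|\le q^{\operatorname{dist}(i,j)}/d.$$
Here dist is the undirected graph distance, which is infinite between different trees.

The ancestor of a node in a given earlier layer is uniformly distributed. Two distinct nodes of a layer share a parent with probability $\sigma_n^2/(n-1)$. So the last common ancestor of two distinct nodes lies in any prescribed layer with probability $O(1/n)$. The expected number of nodes at distance $k$ from a given node is therefore $O(k+1)$. It follows that, uniformly in $j$ and $\omega$,
$$\sum_i\mathbb E|\Gamma_{ij}|^2\le C/d^2.\tag{D2}$$

Now average (D1) and divide by $N=nL$. There are four kinds of terms.

- Terms involving the last layer contribute $O(L^{-1}d^{-2})$, by (D2).
- Other terms with $i,j$ in different layers vanish. The out-degree of the deeper node has mean 1 and is independent of the remaining factors.
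- For distinct $i,j$ in the same layer, the out-degrees have covariance $-\sigma_n^2/(n-1)$ and are independent of $\Gamma_{ij}$. These terms contribute $O(n^{-1}d^{-2})$.
- Diagonal terms contribute $g^4d^{-2}[\sigma_n^2+O(L^{-1})]$.

Thus, uniformly in $\omega$,
$$d^2\,\|G^*\Delta G\|_2^2\to\sigma^2g^4.\tag{D3}$$
By (9), $\|U\|_2^2\le g^2/d$. Together with (7) and (D3), this gives $m_2\le C/d$. So $v_N$ is bounded, with uniformly small contributions from low and high frequencies. Equation (B1) and Lemma 3 yield $\phi_N\to\phi_*$ and
$$v_N\to v_*+\frac{4\sigma^2g^4}{\pi}\int\frac{\omega^4\,d\omega}{(\omega^2+r^2)^4}=v_*+\frac{\sigma^2g^4}{4r^3}.\tag{D4}$$
Dividing by $\phi_*=g^2/(1+r)$ proves (10).

*Part 2.* Theorems 1 and 2, together with $\Psi\ge0$, exclude values outside the stated ranges. We now realize those inside.

Give a fraction $p\le1/k$ of the nodes out-degree $k$, a fraction $(k-1)p$ out-degree 0, and the rest out-degree 1. Then $\sigma^2=pk(k-1)$, which can converge to any value in $[0,\infty)$. Parallel chains have $\sigma=0$.

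Next consider the *hub forest*, in which all nodes of a layer share one parent. Its matrix $W$ has rank at most $L$. Hence $X=-2i\omega G^*(W-W^{\mathsf T})G$ has rank at most $2L$, and $m_1\le\sqrt{2m_2/n}$. Combining this with Lemma 1 gives $\phi_N^2\le Cn^{-1/2}v_N$. For $g<1$ we have $\phi_N\to\phi_*$ by (9) and part 1, so $F_N\to\infty$.

For any $g>0$, the hub forest also has $\psi_N\to0$. Indeed, the quadratic form of $M$ equals that of $(1+\omega^2)I$ on a subspace of $\ker W$ of dimension $N-L$. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
$$\tau\ln M\le(1-n^{-1})\ln(1+\omega^2)+n^{-1}\ln(n\,\tau M).$$
The right side tends to $\ln(1+\omega^2)$. Equations (C2), (A2) and (A3) then give $\limsup\psi_N\le0$.

For a chain of length $L$ and any $g>0$, the matrix $M$ differs in one corner entry from the Toeplitz matrix with symbol $M_*$. At fixed $\omega\ne0$, both matrices are bounded above uniformly in $L$, and below by $4\lambda(1-\lambda)\omega^2$. By interlacing, their log-determinants differ by $O(1)$. Szegő's limit theorem [13] states that the normalized log-determinant of a Toeplitz matrix with positive continuous symbol tends to the mean logarithm of the symbol. Hence $\tau\ln M\to\oint\ln M_*$.

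Concavity of $\ln\det$ gives $\tau\ln M\ge\ln(1+\omega^2)$ for the chain. With (C2), dominated convergence yields $\psi_N\to\psi_*$. Since $\Psi$ is additive over disconnected components, placing parallel chains beside a hub forest gives $\vartheta\psi_*$ for every $\vartheta\in[0,1]$.

*Part 3.* We use two standard almost sure facts about Gaussian matrices. Deleting the diagonal affects neither, because its operator norm tends to zero.

- For each $k$, $\limsup\|W^k\|_{\rm op}\le(k+1)g^k$ [17].
- The normalized trace of a word of length $\ell$ in $W,W^{\mathsf T}$ tends to $g^\ell$ times the number of noncrossing pairings that join each $W$ to a $W^{\mathsf T}$ [18].

Fix a realization with both properties, and regard it as a deterministic ensemble. It satisfies (5) and is eventually stable. The series for $G$ converges in operator norm, uniformly in $\omega$ and large $N$, and $\|G\|_{\rm op}\le C/|z|$. Hence $m_2\le C/(1+\omega^2)$.

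Expand $\tau(\Delta\Gamma\Delta\Gamma)$ into the terms
$$\tau[\Delta W^j(W^{\mathsf T})^k\,\Delta W^{j'}(W^{\mathsf T})^{k'}].$$
With each $\Delta$ written as $W^{\mathsf T}W$, the cyclic word has four runs, of lengths $j+1,k+1,j'+1,k'+1$. Subtracting $g^2$ removes the pairings that join the two letters of a $\Delta$. Any noncrossing pairing that links the two runs meeting at a $\Delta$ must join those letters. So a pairing survives only if $j=k$ and $j'=k'$, and it is then unique.

Summing the geometric series gives $\|G^*\Delta G\|_2^2\to g^4/d^2$. The calculation (D4) now applies with $\sigma^2=1$. ∎

***Appendix E: Proof of Theorem 4.***—We use the covariance formula for the EPR [1,4]:
$$\Phi=\operatorname{Tr}(BSB^{\mathsf T})-\operatorname{Tr}B=2\int_0^\infty\|Be^{-Bt}\|_F^2\,dt-\operatorname{Tr}B.\tag{E1}$$

Fix integers $k<L$. Choose a basis $q_1,\dots,q_L$ of $\mathbb R^L$ with $q_m=g^me_m$ for $m\le k$. Define the core by $W_0q_m=q_{m+1}$ and $W_0q_L=0$. This matrix is nilpotent, so it is strictly triangular in some orthonormal basis. We take that basis as the core nodes.

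Add $n$ source nodes, each feeding the core with weight vector $q_1$. The resulting network is acyclic, so every $L_s$ vanishes. As $n\to\infty$ with the core fixed,
$$K_{m,\ell}/N\to q_m\cdot q_\ell=\delta_{m\ell}\,g^{2m}\qquad(1\le m,\ell\le k).$$
For the coordinate vector $u$ of a source, $e^{-Bt}u=e^{-t}u+h(t)$, where
$$h(t)=e^{-t}\sum_{m=1}^Lq_m\,t^m/m!$$
is orthogonal to $u$. Thus (E1) gives
$$\Phi/N\to\mathcal E:=2\int_0^\infty|h'(t)|^2dt.$$

The functions $(t^me^{-t})'$ with $m>k$ span a dense subspace of $L^2(0,\infty)$. To see this, suppose that $\chi$ is orthogonal to all of them, and let $\hat\chi$ be its Laplace transform. Every derivative of $y\hat\chi(y)$ of order greater than $k$ then vanishes at $y=1$. So $y\hat\chi(y)$ is a polynomial. Cauchy–Schwarz gives $|y\hat\chi(y)|\le C\sqrt y$ for all $y>0$, which forces this polynomial to vanish. Hence $\chi=0$.

Applying this density statement to each of the first $k$ coordinates shows that the infimum of $\mathcal E$ over $q_{k+1},\dots,q_L$ tends to zero as $L\to\infty$. As a function of these vectors, $\mathcal E$ is continuous and unbounded. The choices that form a basis are dense. So for each $k$, the attainable values of $\mathcal E$ are dense in $[0,\infty)$.

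Choose a core with $\mathcal E$ within $1/k$ of $\varphi$, or with $\mathcal E>k$ if $\varphi=\infty$. Then take $n\ge k$ so large that the limits above hold to within $1/k$. Letting $k\to\infty$ gives the required ensemble. ∎
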